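# One extra group: sharp limits on confidence sets for group membership

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence set for group membership certifies that certain units of a panel have different regression coefficients. The set of Dzemski and Okui does this when the number of groups $G$ is known or consistently estimated. We find the exact cost of giving up that assumption.

Let $\iota$ be the smallest distance between groups, and let $\sigma^2$ be a known bound on the long-run variance of unit-level least squares. With $G$ known, all but a vanishing fraction of the units can be resolved once $T\iota^2/(\sigma^2\log N)$ exceeds $2$. If the set must remain valid in the presence of one more group, the threshold is $8/3$ for independent units and $4$ under arbitrary cross-sectional dependence. The corresponding thresholds for resolving every unit are $8$, $8$ and $6+4\sqrt2$. Between the thresholds we obtain the exact exponent of the number of unresolved units.

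The lower bounds apply to every procedure and already hold with Gaussian errors. They are attained by sets whose coverage holds for any number of groups. For this we assume a fixed number of regressors, stationary mixing data with light tails, and $N$ at most polynomial in $T$.

## 1 Introduction

Grouped panel models describe heterogeneity by a few regression curves and an unknown assignment of units to curves (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016). Dzemski and Okui (2024), henceforth DO, construct a joint confidence set for this assignment. Nishi and Okui (2026) use their membership tests to build confidence intervals for unit-level coefficients.

The DO set allows arbitrary dependence between units. It does require that the number of groups $G$ be known or be estimated consistently, uniformly over the model. The second requirement is restrictive, since no estimator detects a sufficiently small group.

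One might hope that overlooking a small group is harmless for the following kind of conclusion: *units $i$ and $j$ have different coefficients*. This conclusion is meaningful whatever the value of $G$. Can the assumption on $G$ be dropped at no cost if we only want such conclusions?

It cannot. A small group can sit between two large ones and scatter its members into both, and a procedure that tells the large groups apart will then split the small one. We determine how much signal is needed to exclude this. The table gives the critical values of $T\iota^2/(\sigma^2\log N)$.

| Validity required for | Almost all units resolved | All units resolved |
|---|---|---|
| $G$ groups, independent or dependent units | $2$ | $8$ |
| $G+1$ groups, or any number; independent units | $8/3$ | $8$ |
| $G+1$ groups, or any number; arbitrary dependence | $4$ | $6+4\sqrt2$ |

The first row is an elementary benchmark, and its constant $8$ is the familiar threshold for exact recovery in Gaussian mixtures (Lu and Zhou, 2016; Ndaoud, 2022). The other two rows, and the exponents between the columns, are our contribution. For comparison, unit-by-unit Bonferroni intervals for Gaussian means need $8$ and $32$.

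Three conclusions follow.

- The first extra group accounts for the whole cost. Allowing $N$ groups leaves the thresholds and exponents unchanged.
- Robustness to dependence is free at this level of precision when $G$ is known. When $G$ is unknown, it multiplies the panel length needed to resolve almost all units by $3/2$.
- Under that robustness requirement, there is a range in which clustering recovers the partition exactly but polynomially many units cannot be certified.

Related work addresses other questions. Vogt and Schmid (2017) control errors in the number of clusters, assuming that the clusters can be recovered exactly. Marandon et al. (2022) control the expected fraction of wrong assignments in a mixture model. Hur, Nath and Allen (2026) give conformal sets for cluster labels at new points. We are not aware of earlier sharp thresholds for joint membership statements that are robust to the number of groups.

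Several ingredients are borrowed. Donoho (1988) showed that the number of mixture components admits only one-sided confidence statements. Our example with independent units uses the second-moment calculation of sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004; Cai, Jin and Low, 2007). Learning the multiplicity correction from the data is the idea behind plug-in Bonferroni tests (Finner and Gontscharuk, 2009), two-step moment inequality tests (Romano, Shaikh and Wolf, 2014), locally simultaneous inference (Zrnic and Fithian, 2022) and the unit selection step of DO.

Section 2 sets up the model and Section 3 defines the confidence sets. Section 4 states the lower and upper bounds. Section 5 draws a consequence for the DO set and treats an estimated noise level. Section 6 concludes. Proofs are in the Appendix.

## 2 Model

For $i=1,\dots,N$ and $t=1,\dots,T$ we observe $(y_{it},x_{it})$, where
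$$
y_{it}=x_{it}'\theta_i+u_{it},\qquad \mathbb E[x_{it}u_{it}]=0,\qquad \theta_i\in\mathbb R^p .
$$
The groups are the level sets of $i\mapsto\theta_i$, and $\iota$ is the smallest distance between distinct coefficients. This is the DO model, with any common coefficient absorbed into $\theta_i$.

Let $M_i=\mathbb E[x_{it}x_{it}']$. We take as given a number $\sigma>0$ such that, for all $i$,
$$
M_i^{-1}\Big(\sum_{k\in\mathbb Z}\mathbb E[u_{i0}u_{ik}x_{i0}x_{ik}']\Big)M_i^{-1}\preceq\sigma^2I_p. \tag{1}
$$
Coefficients are measured in Bonferroni half-widths:
$$
s_N=\sigma\sqrt{2\log N/T},\qquad \mu_i=\theta_i/s_N .
$$
If $\iota=\Delta s_N$, the quantity in the table equals $2\Delta^2$.

## 3 Confidence sets with an unknown number of groups

### 3.1 Definition

A confidence set $\widehat C$ is a random collection of partitions of $\{1,\dots,N\}$. It *separates* $i$ and $j$ if none of its partitions places them in the same block. A separation is *false* if $\theta_i=\theta_j$.

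A set that contains the true partition makes no false separation. Our lower bounds only require control of false separations, while our constructions cover the true partition.

The number of *unresolved units*, $U(\widehat C)$, is the smallest number of units that must be discarded so that $\widehat C$ separates every remaining pair with $\theta_i\ne\theta_j$. If a product set such as that of DO covers the truth, then $U$ is at most the number of units whose marginal set is not a singleton.

Each of our constructions starts from regions $S_i\subset\mathbb R^p$ for the $\mu_i$. It collects the partitions in which $S_i\cap S_j\neq\emptyset$ for any two distinct units $i,j$ in the same block. This set covers the truth if $\mu_i\in S_i$ for all $i$, and it separates units with disjoint regions.

### 3.2 Motivation

The following heuristic explains the constants. On the scale of $\mu_i$, the estimates from a group of $N^\kappa$ units spread up to distance $\sqrt\kappa$. Two large groups at distance $\Delta$ place about $N^{1-\Delta^2/4}$ estimates near their midpoint.

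With independent units, this count fluctuates by its square root. An extra group at the midpoint therefore goes unnoticed if $\kappa<(1-\Delta^2/4)/2$. Its members reach both large groups if $\kappa>\Delta^2/4$. The two conditions are compatible when $\Delta^2<4/3$.

With dependent units, the errors of the other units can make room for the extra group. It then only needs $\kappa<1-\Delta^2/4$, which gives $\Delta^2<2$.

### 3.3 Statistics

Fix a working number of groups $G$ and a tuning constant $\eta\le1/10$ with $1/\eta$ an integer. Let $L=\lfloor T/\log N\rfloor$ and $T_0=T-4GL$.

Let $Z_i$ be the least squares estimate of $\theta_i$ from the first $T_0$ periods, divided by $s_N$. Set $Z_i=0$ if the estimate is undefined. Write $B(v,r)$ for the closed ball, and define the local count
$$
n(v)=\#\{j:Z_j\in B(v,3\eta)\}.
$$
Let $\mathbb L=(\eta/\sqrt p)\mathbb Z^p$ and let $[v]$ be a nearest lattice point, so that $\|v-[v]\|\le\eta/2$.

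The remaining periods serve to check for extra groups. Divide them into $2G$ blocks $\mathcal T_1,\dots,\mathcal T_{2G}$ of length $L$, each preceded by a gap of length $L$. For $a=(a_1,\dots,a_G)\in(\mathbb R^p)^G$, put
$$
b_{jk}(a_g)=\frac1{Ls_N}\sum_{t\in\mathcal T_k}x_{jt}(y_{jt}-s_Nx_{jt}'a_g),
\qquad
q_j(a)=\prod_{g=1}^G b_{j,2g-1}(a_g)'\,b_{j,2g}(a_g).
$$
Because the blocks are far apart, $q_j(a)$ is almost unbiased for
$$
\bar q_j(a)=\prod_{g=1}^G\|M_j(\mu_j-a_g)\|^2 .
$$
This target is nonnegative, and it vanishes exactly when $\mu_j$ is one of the $a_g$.

For $m,v\in\mathbb L$, define
$$
A(v,a)=\sum_{j:\,Z_j\in B(v,3\eta)}q_j(a),
\qquad
H(v,m)=\sqrt{1+n(v)}+\min_{a\in\mathbb A(m)}|A(v,a)| .
$$
Here $\mathbb A(m)$ consists of the tuples with $a_g\in N^{-1}\mathbb Z^p$ and $\eta\le\|a_g-m\|\le5$ for all $g$.

Up to a factor $N^{O(\eta)}$, $H(v,m)$ bounds the expected number of units that have a coefficient near $m$ and an estimate near $v$. It requires no model for the error distribution.

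### 3.4 Critical values

We use the convention $\log_N0=-\infty$. If the $Z_j$ occupy more than $\log N$ cells of the unit grid, we report $S_i=B(Z_i,1+\eta)$. Otherwise, $S_i$ consists of the points $m\in B(Z_i,1+\eta)$ that pass one of the following tests.

**Arbitrary dependence, $\widehat C_{\rm dep}$.** Retain $m$ if
$$
\|Z_i-m\|^2\le\log_N n(m)+\eta. \tag{2}
$$

**Independent units, $\widehat C_{\rm ind}$.** Retain $m$ if, for every $\lambda\in\{\eta,2\eta,\dots,1\}$,
$$
(1-\lambda^2)\|Z_i-m\|^2\le\log_NH(v_\lambda,[m])+10\eta,
\qquad v_\lambda=\big[\,[m]+\lambda([Z_i]-[m])\,\big]. \tag{3}
$$
The logic is that a group at $m$ can produce an estimate at $Z_i$ only if it also produces many estimates on the segment between them.

**Known $G$, $\widehat C_{\rm kn}$.** Look for points $v_1,\dots,v_G$ that are pairwise more than $8\eta$ apart and satisfy $n(v_g)\ge N/(2\log N)$. If they exist, choose one such collection and retain $m\in\bigcup_gB(v_g,4\eta)$. If not, retain every $m$.

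## 4 Asymptotic limits and their attainment

We let $N\to\infty$ with $N\le T^\delta$ for a fixed $\delta$. The dimension $p$ and the working number $G\geq 2$ are fixed.

**Assumption 1.** For fixed constants $C_0\ge3$ and $0<c_0\le1/2$, every unit satisfies (1), $\mathbb E[x_{it}u_{it}]=0$, and the following conditions.

1. The series $(x_{it},u_{it})_{t\in\mathbb Z}$ is strictly stationary, with strong mixing coefficients at most $\alpha(k)=C_0\exp(-c_0k^{c_0})$.
2. Each component $V$ of $(x_{it},u_{it}/\sigma)$ satisfies $P(|V|>z)\le C_0\exp(-c_0z^{c_0})$.
3. The eigenvalues of $M_i$ are at least $c_0$.

These conditions are of the same type as those of DO. They allow heteroscedasticity, serial correlation and predetermined regressors. They say nothing about separation, group sizes or preliminary estimators.

Let $\mathbb P_{\rm dep}(K)$ be the class of laws that satisfy Assumption 1 and have at most $K$ groups. Let $\mathbb P_{\rm ind}(K)$ be its subclass with independent units. We write $K=\infty$ when the number of groups is unrestricted. Define
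$$
\rho_{\rm kn}(\Delta)=\Delta-1,\qquad
\rho_{\rm ind}(\Delta)=\frac\Delta2-\sqrt{\frac{(1-\Delta^2/4)_+}{2}},\qquad
\rho_{\rm dep}(\Delta)=\Delta-\sqrt2 .
$$

The lower bounds are evaluated at a reference panel $P^\circ$, specified as follows.

- The first regressor is a constant.
- The other regressors and $u_{it}/\sigma$ are standard normal, and are independent of each other and across $i$ and $t$.
- The labels $g_i$ are independent and uniform on $\{1,\dots,G\}$.
- The intercept of unit $i$ is $(g_i-1)\Delta s_N$, and its other coefficients are zero.

**Theorem 1.** *Fix $\Delta,\epsilon>0$. Let $(\mathbb P,\rho)$ be one of*
$$
(\mathbb P_{\rm ind}(G),\rho_{\rm kn}),\qquad(\mathbb P_{\rm ind}(G+1),\rho_{\rm ind}),\qquad(\mathbb P_{\rm dep}(G+1),\rho_{\rm dep}).
$$
*Let $\widehat C$ be any confidence set, possibly randomized, and let*
$$
\mathrm{err}_N=\sup_{P\in\mathbb P}P(\widehat C\text{ makes a false separation}).
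$$
*With $P^\circ$-probability at least $1-\mathrm{err}_N-o(1)$, the following holds.*

*(a) If $\rho(\Delta)<0$, then $\widehat C$ separates at most a fraction $\epsilon$ of the pairs formed from groups 1 and 2, and $U(\widehat C)\ge(1-\epsilon)N/G$.*

*(b) If $0\le\rho(\Delta)<1$, then $U(\widehat C)\ge N^{1-\rho(\Delta)^2-\epsilon}$.*

The reference panel has independent units and exactly $G$ groups. The loss comes entirely from what the procedure has to guard against.

The extra group in the proof is neither a single outlier nor a near copy of another group. In part (a) it lies halfway between two groups. It can be taken to have about $N^{1/3}$ members under independence and about $N^{1/2}$ under dependence. In the dependent example, the units are independent conditionally on one common shock whose probability tends to zero.

**Theorem 2.** *Let $(\widehat C,\mathbb P,\rho)$ be one of*
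$$
(\widehat C_{\rm kn},\mathbb P_{\rm dep}(G),\rho_{\rm kn}),\qquad
(\widehat C_{\rm ind},\mathbb P_{\rm ind}(\infty),\rho_{\rm ind}),\qquad
(\widehat C_{\rm dep},\mathbb P_{\rm dep}(\infty),\rho_{\rm dep}).
$$

*(a) For every fixed $\eta$, the probability that $\widehat C$ contains the true partition tends to one, uniformly over $\mathbb P$.*

*(b) Fix $\epsilon>0$ and $\Delta$ with $\rho(\Delta)>0$, and let $\eta$ be sufficiently small. Consider the laws in $\mathbb P$ with at most $G$ groups and $\iota\ge\Delta s_N$. For $\widehat C_{\rm kn}$, require in addition that there are $G$ groups, each with at least $N/\log N$ members. Uniformly over these laws, with probability tending to one,*
$$
U(\widehat C)\le N^{1-\rho(\Delta)^2+\epsilon}\quad\text{if }\rho(\Delta)\le1,
\qquad
U(\widehat C)=0\quad\text{if }\rho(\Delta)>1 .
$$

Together, the theorems show that the minimax number of unresolved units is $N^{1-\rho(\Delta)^2+o(1)}$ when $0<\rho(\Delta)<1$. This holds at every fixed confidence level. Solving $\rho(\Delta)=0$ and $\rho(\Delta)=1$ for $2\Delta^2$ gives the table in Section 1.

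## 5 Extensions

### 5.1 The DO set with an estimated number of groups

Take $p=1$. Consider the DO set at a fixed level, with the statistic for serially uncorrelated errors and the SNS critical values (their Sections 5.1 and 5.2). Let $\hat g_i$ be the least squares assignment.

**Corollary 1.** *Suppose that, under $P^\circ$, the estimated number of groups is consistent and the group coefficients are estimated with error $o_P(s_N)$, up to relabeling. If $1<\Delta<2$, the worst-case probability of a false separation over $\mathbb P_{\rm ind}(G+1)$ tends to one. If $1<\Delta<1+\sqrt2$, the same holds over $\mathbb P_{\rm dep}(G+1)$.*

This does not contradict the theorems of DO, whose assumption on the number of groups fails on these classes. It shows that the failure is harmful. The set declares units with identical coefficients to be different, and no selection rule that is consistent at the reference panel prevents this.

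### 5.2 An estimated noise level

Suppose that an estimator satisfies $\hat\sigma/\sigma\to1$ in probability, uniformly over the class. Replace $\sigma$ by the smallest integer power of $1+\eta$ that exceeds $(1+\eta)\hat\sigma$.

With probability tending to one, this is one of at most three nonrandom values in $(\sigma,(1+\eta)^3\sigma)$. Assumption 1 holds for each of them. A union bound and the continuity of $\rho$ show that Theorem 2 continues to hold.

## 6 Conclusion

The assumption on the number of groups in DO can be removed completely, and we have found the price. To resolve almost all units, the panel must be longer by a factor of $4/3$ under independence and by a factor of $2$ under arbitrary dependence.

The results are worst-case statements given the variance bound $\sigma^2$, and they do not describe the gains available for units with much smaller variances. The constructions establish the asymptotic limits and have not been tuned for small panels. Our dependent example is not jointly Gaussian, and we leave open the threshold when dependence is restricted to be Gaussian.

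## A Proofs of main results

### A.1 Notation

Constants and $o(1)$ terms may depend on $p,G,\delta,c_0,C_0$ and the fixed parameters of each statement. They do not depend on the unit or on the law. An event holds *with overwhelming probability* if it fails with probability $O(N^{-k})$ for every $k$. Put
$$
R(r)=\#\{j:\|Z_j-\mu_j\|\ge r\},\qquad d(v)=\min_j\|v-\mu_j\|,\qquad I_m=\{j:[\mu_j]=m\}.
$$

### A.2 Proofs

**Proof of Theorem 1.** We construct a second explanation of the reference data, under which certain units from groups 1 and 2 share a coefficient.

Let $X_i=\bar y_i/s_N$, where $\bar y_i$ is the time average. If the scaled intercept is $c$, then $X_i$ has density
$$
\varphi_c(v)=\sqrt{\log N/\pi}\;N^{-(v-c)^2}.
$$
The deviations $y_{it}-\bar y_i$ and the regressors are independent of the $X_i$, and their law does not involve the intercepts. We keep them that way in every law below. Write $c_g=(g-1)\Delta$ and $f=G^{-1}\sum_g\varphi_{c_g}$.

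*Step 1: constants.* In case (a), set $r=0$. In case (b), take $r$ slightly above $\rho(\Delta)$ with $r<\min\{1,\Delta/2\}$. This is possible because $\rho(\Delta)<1$ implies $\rho(\Delta)<\Delta/2$ for all three functions. Put $z_2=\Delta-r$, and choose the remaining constants as follows.

| Case | $z_1$ | $m$ | $\kappa$ |
|---|---|---|---|
| kn | $0$ | $0$ | $1$ |
| ind | $r$ | $\Delta/2$ | any point of $\big((\Delta/2-r)^2,\ (1-\Delta^2/4)/2\big)$ |
| dep | $0$ | $z_2/2$ | $1/2$ |

Since $r>\rho(\Delta)$, the interval in the second row is nonempty. In every case, for $k=1,2$, the point $c_k$ is a nearest center to $z_k$, and
$$
|z_k-c_k|\le r<1,\qquad (z_k-m)^2<\kappa. \tag{4}
$$

*Step 2: the second explanation.* Let $\omega=N^{\kappa-1}$. Starting from $P^\circ$, we construct random intercepts $\tilde\mu_i$ with two properties.

(i) Given the data and the labels $g_i$, the events $\{\tilde\mu_i=m\}$ are independent, with probabilities
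$$
w(X_i)\ge G^{-1}\min\{1,\omega\varphi_m(X_i)/f(X_i)\}.
$$

(ii) The joint law of $\tilde\mu$ and the data is within total variation $o(1)$ of a law under which, given $\tilde\mu$, the data follow a member of $\mathbb P$ with scaled intercepts $\tilde\mu$.

In case kn, draw $\tilde\mu$ afresh from the posterior distribution of the intercepts. Then $w=\varphi_0/(Gf)$, and both properties hold.

In the other two cases, let
$$
f_\omega=(1-\omega)f+\omega\varphi_m,\qquad w=\omega\varphi_m/f_\omega .
$$
Independently across units, set $\tilde\mu_i=m$ with probability $w(X_i)$, and set $\tilde\mu_i=c_{g_i}$ otherwise. This gives (i). It remains to check (ii).

*Case ind.* Compare with the independent Gaussian model in which each intercept equals $m$ with probability $\omega$ and equals each $c_g$ with probability $(1-\omega)/G$. By Bayes' rule, the conditional law of the intercepts given $X$ is the same in both models. The total variation distance is therefore that between $f^{\otimes N}$ and $f_\omega^{\otimes N}$.

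We have
$$
f\ge \frac2G\sqrt{\varphi_0\varphi_\Delta}=\frac2G N^{-\Delta^2/4}\varphi_m .
$$
It follows that
$$
\chi^2(f_\omega,f)\le\omega^2\int\frac{\varphi_m^2}{f}\le\frac G2N^{2\kappa-2+\Delta^2/4}=o(1/N).
$$
The product measures have $\chi^2$-divergence $(1+\chi^2(f_\omega,f))^N-1\to0$, which proves (ii).

*Case dep.* Given $\tilde\mu$, the $X_i$ are independent with densities $h_{\tilde\mu_i}$, where
$$
h_m\propto wf,\qquad h_{c_g}\propto(1-w)\varphi_{c_g}.
$$
We show that these densities are dominated by $1+o(1)$ times the corresponding Gaussian densities.

First, $wf\le\omega\varphi_m/(1-\omega)$. Hence $\int w\varphi_{c_g}\le G\omega/(1-\omega)\to0$, and $h_{c_g}\le(1+o(1))\varphi_{c_g}$.

Second, for $|v-m|\le(\log N)^{-1/4}$, inequality (4) gives
$$
\frac{\omega\varphi_m(v)}{f(v)}\le \frac{G\omega\varphi_m(v)}{\varphi_0(v)}=N^{m^2-1/2+o(1)}\to0 .
$$
This interval carries $\varphi_m$-mass $1-o(1)$. So $\int wf=(1+o(1))\omega$, and $h_m\le(1+o(1))\varphi_m$.

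There is therefore a positive sequence $\tau\to0$ such that
$$
h_c^*=\{\varphi_c-(1-\tau)h_c\}/\tau
$$
is a density for each of the $G+1$ locations $c$. Given $\tilde\mu$, consider the law
$$
(1-\tau)\bigotimes_i h_{\tilde\mu_i}+\tau\bigotimes_i h^*_{\tilde\mu_i}
$$
for $X$. Its $i$th marginal is exactly $\varphi_{\tilde\mu_i}$. Each unit thus has i.i.d. Gaussian errors, and the law belongs to $\mathbb P_{\rm dep}(G+1)$. Its distance from $\bigotimes_i h_{\tilde\mu_i}$ is at most $\tau$, which proves (ii).

In all three cases, (ii) implies
$$
P(\widehat C\text{ separates some }i,j\text{ with }\tilde\mu_i=\tilde\mu_j=m)\le\mathrm{err}_N+o(1). \tag{5}
$$

*Step 3: two windows.* For $k=1,2$, let
$$
W_k=\{i:g_i=k,\ |X_i-z_k|\le(\log N)^{-1/4}\}.
$$
The size of $W_k$ is binomial, and $|W_k|=N^{1-(z_k-c_k)^2+o_P(1)}$. On the $k$th window,
$$
f=N^{-(z_k-c_k)^2+o(1)},\qquad \varphi_m=N^{-(z_k-m)^2+o(1)}.
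$$
Let $w_k$ be the infimum of $w$ on this window. By (i) and (4),
$$
w_k|W_k|\ge N^{\min\{1-(z_k-c_k)^2,\ \kappa-(z_k-m)^2\}+o_P(1)}\to\infty .
$$

Fix $\gamma\in(0,1)$. Let $F$ be the event that $\widehat C$ separates more than a fraction $\gamma$ of the pairs in $W_1\times W_2$. On $F$, at least $\gamma|W_1|/2$ members of $W_1$ are each separated from at least $\gamma|W_2|/2$ members of $W_2$.

Condition on the data, the labels and $\widehat C$. Reveal $\tilde\mu_i$ first on $W_1$ and then on $W_2$. On $F$, the event in (5) occurs with conditional probability at least
$$
1-\sum_{k=1}^2\exp(-\gamma w_k|W_k|/2)=1-o_P(1).
$$
Hence $P^\circ(F)\le\mathrm{err}_N+o(1)$.

Outside $F$, suppose that discarding fractions $f_1$ of $W_1$ and $f_2$ of $W_2$ leaves only separated pairs. Then $1-f_1-f_2\le(1-f_1)(1-f_2)\le\gamma$. Consequently,
$$
U(\widehat C)\ge(1-\gamma)\min\{|W_1|,|W_2|\}.
$$
This proves (b) when $r$ is close enough to $\rho(\Delta)$. When $r=0$, the set $W_k$ contains all but $o_P(N)$ members of group $k$. Taking $\gamma$ smaller than $\epsilon$ proves (a). ∎

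**Proof of Theorem 2.**

*Step 1: counts.* Let $\mathcal E$ be the event that
$$
R(r)\le N^{1-r^2+\eta^2/2}\qquad\text{for all }r\in\{0,\eta,\dots,2\}.
$$
Lemma 1 and Markov's inequality give $P(\mathcal E)\to1$ under any dependence. On $\mathcal E$,
$$
R(1+\eta)=0,\qquad R(\eta)\le N^{1-\eta^2/2},\qquad R(r)\le N^{1-r^2+5\eta}\quad(0\le r\le2). \tag{6}
$$
We also have $n(v)\le R((d(v)-3\eta)_+)$, which is zero on $\mathcal E$ if $d(v)>2$. Therefore, on $\mathcal E$,
$$
\log_Nn(v)\le1-d(v)^2+17\eta\qquad\text{for all }v. \tag{7}
$$

The balls $B(Z_i,1+\eta)$ cover all $\mu_i$ on $\mathcal E$. If the $\mu_j$ occupy more than $5^p\log N$ unit cells, then on $\mathcal E$ the $Z_j$ occupy more than $\log N$ cells, and these balls are what we report. In proving coverage, we may therefore assume that only $O(\log N)$ of the sets $I_m$, $m\in\mathbb L$, are nonempty.

*Step 2: coverage of $\widehat C_{\rm dep}$.* Consider a set $I_m$ with $k\ge1$ members. By Lemma 1 and Markov's inequality, with probability at least $1-2N^{-\eta^2/2}$, at least half of its members satisfy $\|Z_j-\mu_j\|\le\eta$. In that case $n(\mu_i)\ge k/2$ for every $i\in I_m$.

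By Lemma 1 and a union bound, with probability at least $1-N^{-\eta/4}$,
$$
\max_{i\in I_m}\|Z_i-\mu_i\|^2\le\log_Nk+\eta/2 .
$$
For large $N$, these two events imply that every $\mu_i$ with $i\in I_m$ passes (2). A union bound over the $O(\log N)$ nonempty sets completes the step.

*Step 3: coverage of $\widehat C_{\rm ind}$.* Consider the $O(\log N)$ pairs $m,z\in\mathbb L$ with $I_m\neq\emptyset$ and $\|z-m\|\le1+2\eta$. On $\mathcal E$, every pair $([\mu_i],[Z_i])$ is among them. Put
$$
\nu_{m,z}=\sum_{j\in I_m}P([Z_j]=z).
$$
With probability $1-O(N^{-\eta}\log N)$, no unit realizes a pair with $\nu_{m,z}\le N^{-\eta}$.

Take a pair with $\nu_{m,z}>N^{-\eta}$ and a grid value $\lambda$. Let $v=[m+\lambda(z-m)]$ and $D=(\|z-m\|-3\eta/2)_+$. Summing Lemma 2 over $I_m$ gives, for large $N$,
$$
\sum_{j\in I_m}P(Z_j\in B(v,3\eta))\ge\tfrac12\eta^pN^{(1-\lambda^2)D^2-\eta}. \tag{8}
$$

Every $j\in I_m$ satisfies $\|\mu_j-v\|\le2$. For $a\in\mathbb A(m)$, we have $\|a_g-v\|\le8$ for all $g$. We also have $\bar q_j(a)\ge(c_0\eta/2)^{2G}$ for $j\in I_m$, and $\bar q_j(a)\ge0$ for all other units.

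On the event of Lemma 3, $N^\eta H(v,m)$ is therefore at least a positive constant times the left side of (8). For large $N$,
$$
\log_NH(v,m)\ge(1-\lambda^2)D^2-3\eta .
$$
If unit $i$ realizes the pair $(m,z)$, then $D\ge(\|Z_i-\mu_i\|-5\eta/2)_+$. On $\mathcal E$ this gives $D^2\ge\|Z_i-\mu_i\|^2-6\eta$. Hence $\mu_i$ passes (3).

*Step 4: coverage of $\widehat C_{\rm kn}$.* By (6), for large $N$, any point with $n(v)\ge N/(2\log N)$ has $d(v)\le4\eta$. Thus $G$ such points that are pairwise more than $8\eta$ apart lie near $G$ distinct coefficients. There are at most $G$ distinct coefficients, so each lies in $\bigcup_gB(v_g,4\eta)$. This completes part (a).

*Step 5: reduction for part (b).* We may assume $\Delta\le3$, since all three functions $\rho$ exceed one at $\Delta=3$. Denote the distinct values of $\mu_i$ by $c_1,c_2,\dots$. On $\mathcal E$, the $Z_j$ occupy at most $5^pG$ unit cells. The tests of Section 3.4 therefore apply for large $N$.

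Fix $r\in(0,\rho(\Delta))$. We prove the following claim for small $\eta$, on $\mathcal E$ and, in case ind, on the event of Lemma 3.

> If $\mu_i=c_h$ and $\|Z_i-c_h\|<r$, then $c_h$ is the unique nearest center to every point of $S_i$.

The claim implies that such units from different groups have disjoint regions, so $U\le R(r)$. Part (b) then follows from (6). When $\rho(\Delta)\le1$, take $r$ close to $\rho(\Delta)$. When $\rho(\Delta)>1$, take $r>1+\eta$.

*Case dep.* Let $m\in S_i$ and let $c_g$ be a nearest center to $m$. By (2) and (7), $\|Z_i-m\|^2+d(m)^2\le1+18\eta$. Hence
$$
\|Z_i-c_g\|\le\|Z_i-m\|+d(m)\le\sqrt{2+36\eta}.
$$
If $g\ne h$, then $\Delta\le r+\sqrt{2+36\eta}$. This is false for small $\eta$.

*Case kn.* By (6) and the condition on group sizes, the true centers qualify as $v_1,\dots,v_G$. So a qualifying collection is chosen. By Step 4, any $m\in S_i$ is within $8\eta$ of a center $c_g$. Then $\|Z_i-c_g\|\le1+9\eta$, which forces $g=h$ for small $\eta$. Since $8\eta<\Delta/2$, the claim follows.

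*Case ind.* Here $\Delta>2/\sqrt3$. In this range $\rho_{\rm ind}(\Delta)\le\min\{\Delta/2,\Delta-1\}$. Suppose that some $m\in S_i$ has $\|m-c_h\|\ge\Delta/2$. We derive a contradiction.

For $g\ne h$, we have $\|m-c_g\|\ge\Delta-r-1-\eta$. Thus, for small $\eta$, the point $[m]$ is at distance at least $2\eta$ from every center.

Choose $\lambda_0\in[0,1)$ so that $v_0=m+\lambda_0(Z_i-m)$ satisfies $\|v_0-c_h\|=\Delta/2$. Then
$$
d(v_0)=\Delta/2,\qquad(1-\lambda_0)\|Z_i-m\|=\|Z_i-v_0\|\ge\Delta/2-r .
$$
Take a grid value $\lambda$ within $\eta$ of $\lambda_0$, and let $v=v_\lambda$ be as in (3). Since $1-\lambda_0^2\ge(1-\lambda_0)^2$,
$$
(1-\lambda^2)\|Z_i-m\|^2\ge(\Delta/2-r)^2-3\eta. \tag{9}
$$
Also $\|v-v_0\|\le3\eta$, so (7) gives $\log_Nn(v)\le1-\Delta^2/4+26\eta$.

Form a tuple $a$ by rounding to $N^{-1}\mathbb Z^p$ all centers within distance $4$ of $[m]$, repeating entries if necessary. There is at least one such center, namely $c_h$, and there are at most $G$. For large $N$, we have $a\in\mathbb A([m])$.

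Since $\|v-[m]\|\le2$, every unit with $\|\mu_j-v\|\le2$ has its center among those rounded. For these units, $\bar q_j(a)=O(N^{-2})$. Lemma 3 gives
$$
|A(v,a)|\le N^\eta\sqrt{1+n(v)}+O(1/N).
$$
For large $N$, it follows that
$$
\log_NH(v,[m])\le\tfrac12(1-\Delta^2/4)_++15\eta .
$$
Combining this with (3) and (9) yields
$$
(\Delta/2-r)^2\le\tfrac12(1-\Delta^2/4)_++28\eta .
$$
For small $\eta$, this contradicts $r<\rho_{\rm ind}(\Delta)$. So all of $S_i$ is at distance less than $\Delta/2$ from $c_h$, which proves the claim. ∎

**Proof of Corollary 1.** Work under $P^\circ$, with $X_i$ and $c_g$ as in the proof of Theorem 1. The DO statistic for group $g$ against group $h$ reduces to
$$
\sqrt T\,(\bar y_i-\hat\theta_g)\operatorname{sgn}(\hat\theta_h-\hat\theta_g)/\hat\sigma_i ,
$$
where $\hat\sigma_i^2$ is the sample variance of $y_{it}$. Since $\log N=o(T)$, we have $\max_i|\hat\sigma_i/\sigma-1|\to0$ in probability, and the critical value is $(1+o(1))\sqrt{2\log N}$.

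Fix $0<r<\min\{\Delta-1,\Delta/2,1\}$. With probability tending to one, every unit with $|X_i-c_{g_i}|\le r$ is assigned correctly and has all false groups rejected. Hence $U\le N^{1-r^2+o_P(1)}$.

In each of the two stated ranges, we can choose $r>\max\{\rho(\Delta),0\}$ for the relevant function $\rho$. For small $\epsilon$, the conclusion of Theorem 1 then has probability tending to zero. So $\mathrm{err}_N\to1$. ∎

### A.3 Supporting lemmas

We use four standard results.

**(F1)** Let $W_t$ be stationary and centered, with all moments finite and mixing coefficients that decay faster than any power. Then $\mathbb E\|\sum_{t=1}^nW_t\|^k\le C_kn^{k/2}$. The constant depends only on $k$, the dimension, and the bounds on the moments and mixing coefficients (Yokoyama, 1980; Doukhan, 1994, Section 1.4).

**(F2)** If the $\sigma$-fields of $X$ and $Y$ have mixing coefficient $\alpha$, then $|\operatorname{cov}(X,Y)|\le C\alpha^{1/2}\|X\|_{L^4}\|Y\|_{L^4}$ (Davydov, 1968).

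**(F3)** A sum of independent centered vectors in $\mathbb R^p$, each of norm at most $\tau$, can be coupled with a centered Gaussian vector of the same covariance. Their distance exceeds one with probability at most $C_p\exp(-1/(C_p\tau))$ (Zaitsev, 1987, combined with Strassen's coupling theorem).

**(F4)** For independent centered $X_j$ and $k\ge2$,
$$
\mathbb E\Big|\sum_j X_j\Big|^k\le C_k\Big\{\Big(\sum_j\mathbb EX_j^2\Big)^{k/2}+\sum_j\mathbb E|X_j|^k\Big\}
$$
(Rosenthal, 1970).

**Lemma 1.** *Under Assumption 1, each $Z_i$ can be coupled with a vector $\xi_i\sim N(0,V_i/(2\log N))$, where $V_i\preceq I_p$. For every fixed $\gamma>0$, the inequality $\|Z_i-\mu_i-\xi_i\|\le\gamma$ holds with overwhelming probability. Consequently, for every fixed $\gamma>0$ and large $N$,*
$$
P(\|Z_i-\mu_i\|\ge r)\le N^{-r^2+\gamma}\qquad(0\le r\le2).
$$

*Proof.* Drop the index $i$. Let $W_t=M^{-1}x_tu_t/\sigma$. Its long-run variance $V$ satisfies $V\preceq I_p$ by (1). Put
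$$
S=T^{-1/2}\sum_{t\le T_0}W_t,\qquad\widehat M=T^{-1}\sum_{t\le T_0}x_tx_t'.
$$
By (F1), with overwhelming probability, $\widehat M^{-1}M=I_p+O(1/\log N)$ and
$$
Z-\mu=\widehat M^{-1}MS/\sqrt{2\log N}.
$$

Split the periods into $n\le2T^{1/4}$ blocks of length $\lfloor T^{3/4}\rfloor$, separated by gaps of length $\lfloor T^{1/8}\rfloor$, and one incomplete block. By the triangle inequality and (F1), the gaps and the incomplete block contribute $O(T^{-1/8})$ to $S$ in every $L^k$ norm. The contribution $Y_l$ of each full block is also $O(T^{-1/8})$ in every $L^k$ norm.

Let $Y_l'$ be $Y_l$ rounded to $T^{-1}\mathbb Z^p$ if $\|Y_l\|\le T^{-1/9}$, and let it be zero otherwise. Then $\|Y_l'-Y_l\|_{L^k}=O(1/T)$ for every $k$, and $Y_l'$ takes $O(T^p)$ values.

For each of these values, the conditional probability given the earlier blocks differs from the unconditional one by at most $2\alpha(\lfloor T^{1/8}\rfloor)$ in mean. Summing over values and blocks shows that the law of $(Y_1',\dots,Y_n')$ is within total variation $O(nT^p\alpha(\lfloor T^{1/8}\rfloor))$ of the product of its marginals. We can therefore replace the $Y_l'$ by independent copies, with overwhelming probability.

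The sum of these copies has mean $o(1)$. By (F2), its covariance is $V_N=V+o(1)$. Apply (F3) to the centered copies with $\tau=3T^{-1/9}$. This gives a standard normal vector $\zeta$ with $S=V_N^{1/2}\zeta+O(1)$, with overwhelming probability.

Set $\xi=V^{1/2}\zeta/\sqrt{2\log N}$. Since $\|V_N^{1/2}-V^{1/2}\|\le\|V_N-V\|^{1/2}\to0$, we have, with overwhelming probability,
$$
\|Z-\mu-\xi\|\le o(1)\big(1+\|\zeta\|/\sqrt{\log N}\big).
$$
The Gaussian tail of $\zeta$ gives the first assertion. The second follows from the first and the bound $P(\|\xi\|\ge r)\le N^{-r^2+o(1)}$, which holds uniformly for $0\le r\le2$. ∎

**Lemma 2.** *Let Assumption 1 hold. Let $m,z\in\mathbb L$ and $\lambda\in[\eta,1]$, and put $v=[m+\lambda(z-m)]$ and $D=(\|z-m\|-3\eta/2)_+$. For large $N$ and every $j\in I_m$,*
$$
P(Z_j\in B(v,3\eta))\ge\eta^pN^{(1-\lambda^2)D^2}\big\{P([Z_j]=z)-N^{-3}\big\}-N^{-3}.
$$

*Proof.* Let $Q=B(z-m,3\eta/2)$, and apply Lemma 1 with $\gamma=\eta/2$. Outside an event of probability at most $N^{-3}$, two implications hold:
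$$
[Z_j]=z\ \Rightarrow\ \xi_j\in Q,\qquad\qquad \xi_j\in\lambda Q\ \Rightarrow\ Z_j\in B(v,3\eta).
$$

Write $\xi_j=V_j^{1/2}\zeta/\sqrt{2\log N}$ with $\zeta$ standard normal. Let $Q'$ be the set of values of $\zeta$ for which $\xi_j\in Q$. Since $V_j\preceq I_p$, every $y\in Q'$ satisfies $\|y\|^2\ge2D^2\log N$. With $\phi$ the standard normal density,
$$
P(\xi_j\in\lambda Q)=\lambda^p\int_{Q'}\phi(y)\,e^{(1-\lambda^2)\|y\|^2/2}\,dy\ge\eta^pN^{(1-\lambda^2)D^2}P(\xi_j\in Q).
$$
Combining this with the two implications proves the lemma. ∎

**Lemma 3.** *Let Assumption 1 hold, and let the units be independent. Put $J_v=\{j:\|\mu_j-v\|\le2\}$. With probability tending to one,*
$$
\Big|A(v,a)-\sum_{j\in J_v}P(Z_j\in B(v,3\eta))\,\bar q_j(a)\Big|\le N^\eta\sqrt{1+n(v)}
$$
*holds simultaneously for all $v\in\mathbb L$ and all tuples $a$ with $a_g\in N^{-1}\mathbb Z^p\cap B(v,8)$.*

*Proof.* By Lemma 1, $\max_j\|Z_j-\mu_j\|\le1+\eta$ with probability tending to one. On this event, only units in $J_v$ contribute to $A(v,a)$ and $n(v)$.

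Fix $(v,a)$. For $j\in J_v$, put
$$
p_j=P(Z_j\in B(v,3\eta)),\qquad X_j=\mathbf 1\{Z_j\in B(v,3\eta)\}\,q_j(a),\qquad \nu=\sum_{j\in J_v}p_j .
$$
We have
$$
b_{jk}(a_g)=\Big(\frac1L\sum_{t\in\mathcal T_k}x_{jt}x_{jt}'\Big)(\mu_j-a_g)+\frac1{Ls_N}\sum_{t\in\mathcal T_k}x_{jt}u_{jt}.
$$
Its mean is $M_j(\mu_j-a_g)$. All its moments are bounded, by (F1), the inequality $\|\mu_j-a_g\|\le10$, and $\sigma/(\sqrt L\,s_N)=O(1)$.

Expanding the inner products writes $X_j$ as a sum of $p^G$ products. The $2G+1$ factors of each product depend on time blocks that are at least $L$ periods apart. Splitting off one factor at a time by (F2) gives
$$
|\mathbb EX_j-p_j\bar q_j(a)|\le C\alpha(L)^{1/2}=O(N^{-2}). \tag{10}
$$

Let $\gamma=\eta/3$. Hölder's inequality gives $\mathbb E|X_j|^k\le C_kp_j^{1-\gamma}$ for every $k$, and $\sum_jp_j^{1-\gamma}\le N^\gamma(1+\nu)$. By (F4),
$$
\mathbb E\Big|\sum_{j\in J_v}(X_j-\mathbb EX_j)\Big|^k\le C_k\{N^\gamma(1+\nu)\}^{k/2}.
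$$
The centered sum is therefore at most $N^\gamma\sqrt{1+\nu}$ in absolute value, with overwhelming probability.

The same argument with $q_j$ replaced by one gives $|n(v)-\nu|\le N^\gamma\sqrt{1+\nu}$. This implies $1+\nu\le4N^{2\gamma}(1+n(v))$. Indeed, either $1+\nu\le4N^{2\gamma}$, or the deviation is at most $(1+\nu)/2$.

Together with (10), the error in the lemma is at most $2N^{2\gamma}\sqrt{1+n(v)}+O(1/N)$. For large $N$, this is below the stated bound. Only polynomially many pairs $(v,a)$ have $J_v\ne\emptyset$, so a union bound completes the proof. ∎
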